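# UNCOUNTABLE BIORTHOGONAL SYSTEMS AND ORDERING CONES WITH EMPTY QUASI RELATIVE INTERIOR IN ASPLUND SPACES OF DENSITY AT LEAST $\aleph_3$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove, with no additional set-theoretic axioms, that every Asplund space of density at least $\aleph_3$ has an uncountable biorthogonal system. Its vectors can be chosen from any prescribed subset of density at least $\aleph_3$. By a consistency result of Brech and Koszmider, the threshold $\aleph_3$ is optimal. The theorem holds more generally for Banach spaces with weak\* fragmentable dual balls, and it extends to higher cardinals. Consequently, every Asplund space of density at least $\aleph_3$ has a closed, convex, and pointed ordering cone with empty quasi relative interior. For such a cone no relative Pareto minimizers are defined, and the coderivative Fermat rule holds at every feasible point of every problem with separable range. The proof combines a stability property of lexicographic maximizers with many transfinite constructions run in parallel.

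**Keywords:** Asplund spaces, biorthogonal systems, quasi relative interior, support sets, relative Pareto minimizers, fragmentability

**Mathematics Subject Classification (2020):** 46B26, 03E05, 90C29, 49J52

## 1 Introduction

Our subject is a geometric question underlying multiobjective optimization with nonsolid ordering cones. For a closed convex subset $\Omega$ of a Banach space $Z$, the *quasi relative interior* of Borwein and Lewis [2] is

$$\operatorname{qri}\Omega:=\{z\in\Omega\mid \overline{\operatorname{cone}}\,(\Omega-z)\text{ is a linear subspace}\}.\tag{1.1}$$

Given a closed convex ordering cone $\Theta\subset Z$, Bao and Mordukhovich [1] call $\bar z\in\Xi$ a *quasi relative minimal point* of a set $\Xi\subset Z$ if

$$(\bar z-\operatorname{qri}\Theta)\cap\Xi=\emptyset,\qquad \operatorname{qri}\Theta\ne\emptyset.\tag{1.2}$$

Their primary and intrinsic relative minimal points use smaller interiors, so these require $\operatorname{qri}\Theta\neq\emptyset$ too. The requirement is automatic in *separable* spaces [2, Theorem 2.19], whereas the theory of [1] is developed in *Asplund* spaces of any size. How large can an Asplund space be if (1.2) makes sense for all of its ordering cones?

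A nonempty closed convex set with empty quasi relative interior is called a *support set*. Rolewicz [17] asked whether every nonseparable Banach space contains one. The standard source of support sets is an uncountable *biorthogonal system*, that is, a family of pairs $(z_\alpha,z_\alpha^*)\in Z\times Z^*$ with

$$\langle z^*_\alpha,z_\alpha\rangle=1,\qquad \langle z^*_\alpha,z_\beta\rangle=0\quad\text{for }\alpha\ne\beta;\tag{1.3}$$

see [3]. The existence of such systems is itself a basic problem of nonseparable Banach space theory [5, 7, 10].

Nonseparability alone decides neither problem. Todorčević [19] proved that under Martin's Maximum every nonseparable Banach space has an uncountable biorthogonal system. In the other direction, Kunen constructed from the continuum hypothesis an Asplund space of density $\aleph_1$ with no such system (see [14]), and Brech and Koszmider [4] obtained one of density $\aleph_2$ by forcing. Nonseparable Banach spaces without support sets also exist consistently [9]. As far as we know, the only ZFC bound on the density of such examples, even among Asplund spaces, has been the cardinal $2^{\aleph_0}$, which can be arbitrarily large.

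Our main result shows that the Asplund examples stop at $\aleph_2$:

> *In ZFC, every subset of density at least $\aleph_3$ of an Asplund space contains the vectors of an uncountable biorthogonal system.*

Together with [4], this determines the exact density from which ZFC guarantees uncountable biorthogonal systems in Asplund spaces. It also answers Rolewicz's question positively for Asplund spaces of density at least $\aleph_3$. We do not settle either problem for arbitrary Banach spaces, and optimality is claimed for biorthogonal systems only.

Section 2 collects the needed tools, and Section 3 proves a stability principle for lexicographic maximizers. The main theorem and its geometric consequences are in Section 4. Section 5 returns to ordering cones and optimality conditions.

All spaces are real Banach spaces, and the dual unit ball $B^*$ carries the weak\* topology. We write $\operatorname{dens}\Xi$ for the least cardinality of a norm dense subset of $\Xi$. This number does not increase on passing to subsets. Cardinals are identified with initial ordinals, $\tau^+$ is the successor of the cardinal $\tau$, and $\mathbb N:=\{1,2,\ldots\}$.

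## 2 Basic Tools

A topological space $K$ is *fragmentable* [8] if there is a metric $\varrho$ on $K$ such that every nonempty subset of $K$ has nonempty relatively open subsets of arbitrarily small $\varrho$-diameter. The metric need not generate the topology. Subspaces of fragmentable spaces are fragmentable.

The ball $B^*$ is fragmentable in each of the following cases:

- $Z$ is Asplund. Here one can use the norm metric, by the theorem of Namioka and Phelps [13].
- $Z$ has an equivalent Gâteaux smooth norm [16].

The remaining notions are used only in Section 5; see [1, 12]. The *Fréchet normal cone* $\widehat N(\bar w;\Omega)$ to a set $\Omega$ at $\bar w\in\Omega$ consists of the functionals $w^*$ with $\langle w^*,w-\bar w\rangle\le o(\|w-\bar w\|)$ for $w\in\Omega$. The *Fréchet coderivative* of $F\colon X\rightrightarrows Z$ at $(\bar x,\bar z)\in\operatorname{gph}F$ is

$$\widehat D^*F(\bar x,\bar z)(z^*):=\{x^*\in X^*\mid (x^*,-z^*)\in\widehat N((\bar x,\bar z);\operatorname{gph}F)\}.$$

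A *proper multiplier* for a closed convex cone $\Theta$ is a functional $z^*\in Z^*$ that is nonnegative on $\Theta$ and does not vanish identically on $\Theta$.

By the separation theorem, a closed convex cone fails to be a linear subspace exactly when it has a proper multiplier. Hence, for a point $z$ of a closed convex set $\Omega$,

$$z\notin\operatorname{qri}\Omega\iff\text{some }z^*\in Z^*\text{ is nonconstant on }\Omega\text{ and attains its minimum over }\Omega\text{ at }z.\tag{2.1}$$

## 3 Stability of Lexicographic Maximizers

In this section we select a point from each nonempty closed set so that the selected point eventually stops moving along any decreasing chain of uncountable regular length. The selection uses the familiar device of transfinitely removing small open pieces; compare Jayne and Rogers [8], Ribarska [15], and Ghoussoub, Maurey, and Schachermayer [6]. We prove the property we need in full.

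**Proposition 3.1 (stable selection).** *Let $K$ be a nonempty fragmentable compact Hausdorff space. One can assign to each nonempty closed set $\Phi\subset K$ a point $s(\Phi)\in\Phi$ with the following property. If $\tau$ is an uncountable regular cardinal, $\beta_0<\tau$, and $(\Phi_\beta)_{\beta_0\le\beta<\tau}$ is a decreasing family of nonempty closed sets with intersection $\Phi$, then*

$$s(\Phi_\beta)=s(\Phi)\quad\text{for all sufficiently large }\beta<\tau.\tag{3.1}$$

**Proof.** Let $\varrho$ fragment $K$. For each $n\in\mathbb N$ define decreasing closed sets $K^n_\nu$, indexed by ordinals, starting from $K^n_0:=K$. If $K^n_\nu\neq\emptyset$, obtain $K^n_{\nu+1}$ by removing a nonempty relatively open subset of $\varrho$-diameter at most $1/n$. At limit ordinals take intersections. The process ends with the empty set. Let $r_n(y)$ be the ordinal $\nu$ for which $y\in K^n_\nu\setminus K^n_{\nu+1}$.

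The sets $\{r_n\ge\nu\}=K^n_\nu$ are closed, so by compactness $r_n$ attains a maximum $\nu$ on each nonempty closed set $\Phi$. The set of maximizers

$$T_n\Phi:=\Phi\cap K^n_\nu$$

is nonempty and closed, and its $\varrho$-diameter is at most $1/n$. Put $\Phi^{(0)}:=\Phi$ and $\Phi^{(n)}:=T_n\Phi^{(n-1)}$. These decreasing compact sets have exactly one common point, which we take as $s(\Phi)$. Thus $s(\Phi)$ maximizes $(r_1,r_2,\ldots)$ lexicographically over $\Phi$.

Now let $(\Phi_\beta)$ be as in the statement. Its intersection $\Phi$ is nonempty by compactness. We find ordinals $\beta_0\le\beta_1\le\cdots<\tau$ such that

$$(\Phi^{(n)}_\beta)_{\beta\ge\beta_n}\ \text{ is decreasing with intersection }\ \Phi^{(n)}.\tag{3.2}$$

This holds for $n=0$. Suppose it holds for $n-1$, and let $\nu$ be the maximum of $r_n$ on $\Phi^{(n-1)}$. Then $\Phi^{(n-1)}\cap K^n_{\nu+1}=\emptyset$. By compactness there is $\beta_n\ge\beta_{n-1}$ such that

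$$\Phi_\beta^{(n-1)}\cap K^n_{\nu+1}=\emptyset\quad\text{for all }\beta\ge\beta_n.$$

For these $\beta$ the maximum of $r_n$ on $\Phi^{(n-1)}_\beta\supset\Phi^{(n-1)}$ also equals $\nu$. Hence $\Phi^{(n)}_\beta=\Phi^{(n-1)}_\beta\cap K^n_\nu$, which gives (3.2).

Since $\tau$ is regular and uncountable, $\bar\beta:=\sup_n\beta_n<\tau$. For $\beta\ge\bar\beta$ we have $s(\Phi)\in\Phi^{(n)}\subset\Phi^{(n)}_\beta$ for every $n$, and so $s(\Phi)=s(\Phi_\beta)$. $\triangle$

## 4 Existence of Biorthogonal Systems

When a biorthogonal system is built by transfinite induction, each new vector must be annihilated by all earlier functionals. The obstacle is that their common kernel may collapse at a limit stage.

We therefore keep the functionals provisional. At each stage we choose *probe vectors* outside the kernels that have become small, and we require all later versions of the functionals to annihilate these probes. By Proposition 3.1 each functional eventually stops changing. At a stage where all earlier functionals have stopped, their kernel contains the probes of that very stage, and so it cannot be small.

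The probes might also make the requirements on a functional inconsistent. To avoid this, we run more constructions in parallel than there are probes.

**Theorem 4.1 (biorthogonal systems in prescribed sets).** *Let $Z$ be an Asplund space or, more generally, a Banach space whose dual ball is weak\* fragmentable. Let $\tau$ be an uncountable regular cardinal, and let $\Xi\subset Z$ satisfy $\operatorname{dens}\Xi\ge\tau^{++}$. Then there is a biorthogonal system $(z_\alpha,z^*_\alpha)_{\alpha<\tau}$ with all $z_\alpha\in\Xi$.*

*Moreover, let $\mu$ be a cardinal that is regular or has countable cofinality, with $\tau^{++}\le\mu\le\operatorname{dens}\Xi$. Then the system can be chosen so that*

$$\operatorname{dens}\{z\in\Xi\mid\langle z_\alpha^*,z\rangle=0\text{ for all }\alpha<\beta\}\ge\mu\quad\text{for every }\beta<\tau.\tag{4.1}$$

**Proof.** The choice $\mu=\tau^{++}$ is always allowed, so it suffices to prove the second statement. Fix regular cardinals $\mu_n\ge\tau^{++}$, $n\in\mathbb N$, with supremum $\mu$, taking $\mu_n=\mu$ when $\mu$ is regular. Let $s$ be the selection from Proposition 3.1 for $K=B^*$.

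**Step 1: the parallel constructions.** By induction on $\beta<\tau$ we choose probes $p_{\beta,n}\in\Xi$ for $n\in\mathbb N$ and vectors $z_{\beta,i}\in\Xi$ for $i<\tau^+$. We arrange that

$$d_{\beta,i}:=\operatorname{dist}(z_{\beta,i},L_{\beta,i})>0,\tag{4.2}$$

where

$$L_{\beta,i}:=\overline{\operatorname{span}}\big(\{z_{\gamma,j}\mid\gamma<\beta,\ j<\tau^+\}\cup\{z_{\beta,j}\mid j<i\}\big).$$

Suppose that all stages before $\beta$ are complete. For $\alpha<\beta$ and $i<\tau^+$, let $\Phi^i_{\alpha,\beta}$ be the set of all $z^*\in B^*$ satisfying

$$\begin{cases}\langle z^*,z_{\alpha,i}\rangle\ge d_{\alpha,i}/4,\\ \langle z^*,z_{\gamma,i}\rangle=0&\text{for all }\gamma<\alpha,\\ \langle z^*,p_{\gamma,n}\rangle=0&\text{for all }\gamma<\beta,\ n\in\mathbb N.\end{cases}\tag{4.3}$$

This set is weak\* closed and may be empty. Define

$$\Xi^i_\beta:=\{z\in\Xi\mid\langle s(\Phi^i_{\alpha,\beta}),z\rangle=0\ \text{ for all }\alpha<\beta\text{ with }\Phi^i_{\alpha,\beta}\neq\emptyset\}.\tag{4.4}$$

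Since $\mu_n$ is regular and exceeds $\tau^+$, a union of at most $\tau^+$ sets of density less than $\mu_n$ has density less than $\mu_n$. Such a union cannot cover $\Xi$. We can therefore choose

$$p_{\beta,n}\in\Xi\setminus\bigcup\{\Xi^i_\beta\mid i<\tau^+,\ \operatorname{dens}\Xi^i_\beta<\mu_n\},\qquad n\in\mathbb N.\tag{4.5}$$

Next, by induction on $i<\tau^+$, choose

$$z_{\beta,i}\in\begin{cases}\Xi^i_\beta\setminus L_{\beta,i}&\text{if }\operatorname{dens}\Xi^i_\beta>\tau^+,\\ \Xi\setminus L_{\beta,i}&\text{otherwise.}\end{cases}\tag{4.6}$$

This is possible because $\operatorname{dens}L_{\beta,i}\le\tau^+$. It ensures (4.2) and completes stage $\beta$.

**Step 2: one construction remains consistent.** Let $P$ be the set of finite rational linear combinations of all the probes, so that $|P|\le\tau$. Put

$$Y_{\alpha,i}:=\operatorname{span}\{z_{\gamma,i}\mid\gamma<\alpha\},$$

and call $i$ *exceptional for* $\alpha$ if

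$$\operatorname{dist}(z_{\alpha,i},Y_{\alpha,i}+P)<d_{\alpha,i}/4.$$

We claim that at most $\tau$ indices are exceptional for a given $\alpha$. To each of them assign $u_i\in P$ and an integer $k_i$ with

$$\operatorname{dist}(z_{\alpha,i}-u_i,Y_{\alpha,i})<d_{\alpha,i}/4,\qquad 2^{k_i}\le d_{\alpha,i}<2^{k_i+1}.$$

Suppose that $i<j$ are exceptional for $\alpha$ and $(u_i,k_i)=(u_j,k_j)$. Then $d_{\alpha,i}<2d_{\alpha,j}$. The vector $z_{\alpha,i}$ and the subspaces $Y_{\alpha,i}$ and $Y_{\alpha,j}$ all lie in $L_{\alpha,j}$. Consequently,

$$d_{\alpha,j}\le\operatorname{dist}(z_{\alpha,j}-z_{\alpha,i},\,Y_{\alpha,i}+Y_{\alpha,j})<\frac{d_{\alpha,i}+d_{\alpha,j}}4<\frac34\,d_{\alpha,j},$$

a contradiction. Thus $i\mapsto(u_i,k_i)$ is injective, which proves the claim.

There are $\tau$ values of $\alpha$ and $\tau^+$ indices $i$. Hence we can fix an index $i$ that is exceptional for no $\alpha<\tau$.

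For each $\alpha$, the closure of $Y_{\alpha,i}+P$ is a linear subspace at distance at least $d_{\alpha,i}/4$ from $z_{\alpha,i}$. The Hahn–Banach theorem gives a functional in $B^*$ that vanishes on this subspace and is at least $d_{\alpha,i}/4$ at $z_{\alpha,i}$. Therefore

$$\Phi_\alpha:=\bigcap_{\alpha<\beta<\tau}\Phi^i_{\alpha,\beta}\ne\emptyset\quad\text{for every }\alpha<\tau.$$

**Step 3: stabilization.** Put $v^*_\alpha:=s(\Phi_\alpha)$. By (4.3), each $v_\alpha^*$ annihilates *all* the probes, and

$$\langle v^*_\alpha,z_{\alpha,i}\rangle>0,\qquad\langle v^*_\alpha,z_{\gamma,i}\rangle=0\quad\text{for }\gamma<\alpha.\tag{4.7}$$

For fixed $\alpha$, the sets $\Phi^i_{\alpha,\beta}$ are nonempty and decrease as $\beta$ grows. Proposition 3.1 provides $\nu(\alpha)$ with $\alpha<\nu(\alpha)<\tau$ such that

$$s(\Phi^i_{\alpha,\beta})=v^*_\alpha\quad\text{whenever }\nu(\alpha)\le\beta<\tau.$$

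Consider the set

$$C:=\{\beta<\tau\mid\nu(\alpha)\le\beta\text{ for all }\alpha<\beta\}.$$

It is unbounded in $\tau$. Indeed, starting from any $\gamma_1<\tau$, regularity allows us to choose $\gamma_{k+1}<\tau$ above $\gamma_k$ and above all $\nu(\alpha)$ with $\alpha<\gamma_k$. Then $\sup_k\gamma_k\in C$. Hence $C$ has order type $\tau$.

Let $\beta\in C$. Formula (4.4) now reads

$$\Xi^i_\beta=\{z\in\Xi\mid\langle v^*_\alpha,z\rangle=0\text{ for all }\alpha<\beta\}.$$

This set contains every probe, and in particular it contains $p_{\beta,n}$ for each $n$. By (4.5), this forces $\operatorname{dens}\Xi^i_\beta\ge\mu_n$ for each $n$. Thus

$$\operatorname{dens}\Xi^i_\beta\ge\mu>\tau^+.\tag{4.8}$$

The first case of (4.6) was therefore used to choose $z_{\beta,i}$, which gives

$$\langle v^*_\alpha,z_{\beta,i}\rangle=0\quad\text{for all }\alpha<\beta,\ \beta\in C.\tag{4.9}$$

By (4.7) and (4.9), the pairs

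$$\Big(z_{\beta,i},\ \frac{v^*_\beta}{\langle v^*_\beta,z_{\beta,i}\rangle}\Big),\qquad\beta\in C,$$

form a biorthogonal system. Enumerating $C$ increasingly, we obtain (4.1) from (4.8). $\triangle$

Let $\operatorname{biort}Z$ denote the supremum of the cardinalities of biorthogonal systems in $Z$.

**Corollary 4.2 (density bound).** *Let $Z$ be an infinite-dimensional Banach space with weak\* fragmentable dual ball, for instance an Asplund space or a space with a Gâteaux smooth norm. Then*

$$\operatorname{dens}Z\le(\operatorname{biort}Z)^{++}.$$

*In particular, $Z$ has an uncountable biorthogonal system if $\operatorname{dens}Z\ge\aleph_3$.*

**Proof.** The cardinal $\kappa:=\operatorname{biort}Z$ is infinite. If $\operatorname{dens}Z\ge\kappa^{+++}$, then Theorem 4.1 with $\Xi=Z$ and $\tau=\kappa^+$ gives a system of cardinality $\kappa^+$, which is impossible. $\triangle$

At cardinals of countable cofinality, such as $\aleph_\omega$, there is no loss of cardinality.

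**Corollary 4.3 (systems of full cardinality).** *Let $Z$ have weak\* fragmentable dual ball, and let $\Xi\subset Z$. If $\mu:=\operatorname{dens}\Xi$ is uncountable and has countable cofinality, then $\Xi$ contains the vectors of a biorthogonal system of cardinality $\mu$.*

**Proof.** Choose infinite cardinals $\kappa_n<\mu$ with supremum $\mu$. Since $\mu$ is a limit cardinal, $\kappa_n^{+++}<\mu$. We construct sets $\Xi=\Xi_1\supset\Xi_2\supset\cdots$ of density $\mu$ and biorthogonal systems $S_n$ of cardinality $\kappa_n$ with vectors in $\Xi_n$. The functionals of $S_n$ will vanish on $\Xi_{n+1}$ and on the vectors of $S_1,\ldots,S_{n-1}$. Then $\bigcup_nS_n$ is the required system.

Given $\Xi_n$, let $E$ be the closed span of the vectors chosen so far, and let $q\colon Z\to Z/E$ be the quotient map. The dual ball of $Z/E$ is identified with $B^*\cap E^\perp$, so it is fragmentable. Since $\operatorname{dens}E<\mu$, the set $q(\Xi_n)$ has density $\mu$.

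Apply Theorem 4.1 to $q(\Xi_n)$ with $\tau=\kappa_n^+$ and this $\mu$, and keep the first $\kappa_n$ pairs. To obtain $S_n$, lift their vectors to $\Xi_n$ and compose their functionals with $q$. Let $\Xi_{n+1}$ consist of the points of $\Xi_n$ annihilated by these functionals. It has density $\mu$ by (4.1). $\triangle$

**Remark 4.4 (optimality and comparison with known results).**

- Brech and Koszmider [4] proved it consistent with ZFC that some Asplund space $C(K)$ of density $\aleph_2$ has no uncountable biorthogonal system. So ZFC, if consistent, does not prove Corollary 4.2 with $\aleph_2$ in place of $\aleph_3$, or with one successor in place of two.
- The classical counting argument yields an uncountable system when $\operatorname{dens}Z>2^{\aleph_0}$; see [7, 10]. It gives the last assertion of Corollary 4.2 when $2^{\aleph_0}\le\aleph_2$. Theorem 4.1 needs no assumption on cardinal arithmetic.
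- A set $\Xi\subset Z$ of cardinality $\operatorname{dens}Z$ is *overcomplete* if all its subsets of that cardinality have dense linear span; see [11, 18]. Suppose that $Z$ is Asplund and that $\mu=\operatorname{dens}Z\ge\aleph_3$ is regular or has countable cofinality. By (4.1) with $\tau=\aleph_1$ and $\beta=1$, every set with dense linear span has at least $\mu$ points in the kernel of one nonzero functional. Hence $Z$ has no overcomplete set.

## 5 Quasi Relative Minimizers and Necessary Optimality Conditions

Since the vectors in Theorem 4.1 come from a prescribed set, we can find support sets inside a given convex set or cone.

**Theorem 5.1 (convex sets and ordering cones with empty quasi relative interior).** *Let $Z$ be an Asplund space or, more generally, a Banach space with weak\* fragmentable dual ball.*

**(i)** *Every closed convex set $\Omega\subset Z$ with $\operatorname{dens}\Omega\ge\aleph_3$ contains a nonempty closed convex set with empty quasi relative interior.*

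**(ii)** *Every closed convex cone $\Theta\subset Z$ with $\operatorname{dens}\Theta\ge\aleph_3$ contains a closed convex cone $\Theta_0\ne\{0\}$ that has a bounded base, is therefore pointed, and satisfies $\operatorname{qri}\Theta_0=\emptyset$. The case $\Theta=Z$ is included.*

*Consequently, if every nonzero, closed, convex, and pointed cone in $Z$ has nonempty quasi relative interior, then $\operatorname{dens}Z\le\aleph_2$.*

**Proof.** For (i), use Theorem 4.1 to find a biorthogonal system $(z_\alpha,z_\alpha^*)_{\alpha<\omega_1}$ with $z_\alpha\in\Omega$. Let $\Omega_0$ be the closed convex hull of its vectors. Each $z\in\Omega_0$ lies in the closed span of countably many of them, so $\langle z_\beta^*,z\rangle=0$ for some $\beta$. The functional $z^*_\beta$ is nonnegative on $\Omega_0$ and equals $1$ at $z_\beta$. Hence $z\notin\operatorname{qri}\Omega_0$ by (2.1).

For (ii), take such a system with $z_\alpha\in\Theta$ and rescale it so that $\|z_\alpha\|=1$. Let $\Theta_0\subset\Theta$ be the closed convex cone generated by

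$$w_\alpha:=2z_0+z_\alpha,\qquad 0<\alpha<\omega_1.$$

The pairs $(w_\alpha,z^*_\alpha)_{0<\alpha<\omega_1}$ are biorthogonal, so the argument for (i) gives $\operatorname{qri}\Theta_0=\emptyset$.

Choose $e^*\in B^*$ with $\langle e^*,z_0\rangle=1$. Then $\langle e^*,w_\alpha\rangle\ge1\ge\|w_\alpha\|/3$, and hence

$$\|z\|\le3\langle e^*,z\rangle\quad\text{for all }z\in\Theta_0.$$

Thus $\{z\in\Theta_0\mid\langle e^*,z\rangle=1\}$ is a bounded base of $\Theta_0$. The final assertion follows by taking $\Theta=Z$. $\triangle$

For the cone $\Theta_0$, none of the three kinds of relative Pareto minimizers of [1] is defined. The next result shows that the Fermat rule is affected as well. On problems with separable range it excludes no feasible point, even when the multiplier is required to be proper.

**Proposition 5.2 (degeneracy of the Fermat rule).** *For a closed convex cone $\Theta$ in a Banach space $Z$, the following are equivalent:*

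**(a)** *$\operatorname{qri}\Theta=\emptyset$.*

**(b)** *Every separable subspace of $Z$ is annihilated by a proper multiplier for $\Theta$.*

**(c)** *For every Banach space $X$, every $F\colon X\rightrightarrows Z$ with separable range, and every $(\bar x,\bar z)\in\operatorname{gph}F$, there is a proper multiplier $z^*$ with*

$$0\in\widehat D^*F(\bar x,\bar z)(z^*),\qquad\|z^*\|=1.\tag{5.1}$$

**Proof.** Assume (a). Let $Y$ be a separable subspace, and put $E:=\overline{\operatorname{span}}\,\Theta$. Using a countable dense subset of $Y$, choose $D=\{\theta_k\mid k\in\mathbb N\}\subset\Theta$ such that

$$\operatorname{dist}(y,\operatorname{span}D)=\operatorname{dist}(y,E)\quad\text{for all }y\in Y.$$

The point $\theta:=\sum_k2^{-k}\theta_k/(1+\|\theta_k\|)$ belongs to $\Theta$. By (a) and (2.1), some $u^*\in Z^*$ is nonconstant on $\Theta$ and attains its minimum over $\Theta$ at $\theta$. Since $\Theta$ is a cone, $u^*$ is a proper multiplier and $\langle u^*,\theta\rangle=0$. It follows that $u^*$ vanishes on $D$.

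For $v\in E$ and $y\in Y$ we then have

$$|\langle u^*,y\rangle|\le\|u^*\|\operatorname{dist}(y,E)\le\|u^*\|\,\|v+y\|,$$

and so $|\langle u^*,v\rangle|\le2\|u^*\|\,\|v+y\|$. Therefore $v+y\mapsto\langle u^*,v\rangle$ is a well-defined bounded linear functional on $E+Y$. Any continuous linear extension of it to $Z$ agrees with $u^*$ on $\Theta$ and vanishes on $Y$. This proves (b).

Assume (b), and take a proper multiplier $z^*$ of norm one that annihilates the span of $F(X)$. The functional $(0,-z^*)$ vanishes on $\operatorname{gph}F$, which gives (5.1).

Finally, assume (c) and let $\theta\in\Theta$. For $F(t):=\{t\theta\}$, $t\in\mathbb R$, condition (5.1) at the origin says that $\langle z^*,\theta\rangle=0$. Hence $\theta\notin\operatorname{qri}\Theta$ by (2.1), and (a) follows. $\triangle$

Fréchet normals are limiting normals, so (5.1) implies the coderivative condition of [1, Theorem 5.1]. Thus every Asplund space of density at least $\aleph_3$ has a pointed ordering cone for which that condition holds at all feasible points of all problems with separable range.

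**Remark 5.3 (comparison with known results on support sets).** Todorčević [19] proved in ZFC that every space $C(K)$ of density greater than $\aleph_1$ has a support set, and he asked whether this holds for all Banach spaces; see also [5, 10]. Theorem 5.1 gives a positive answer above $\aleph_2$ for spaces with weak\* fragmentable dual balls, with no lattice or algebra structure assumed. It does not address density $\aleph_2$. Fragmentability enters our proofs only through Proposition 3.1, and we do not know whether it can be dropped from Corollary 4.2.
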